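# A Two-Radius Criterion for the Buffer Distance in Functional Linear Cox Regression with a Gaussian Matérn Exposure

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to choose the buffer for a neighborhood exposure is to enlarge it until the estimated effect stops changing. We ask whether this rule finds the buffer distance in the functional linear Cox model whose covariate is the average exposure on concentric rings. We study the population value of the cumulative effect as a function of the radius at which the model is truncated. For a stationary Gaussian exposure field with spectral density comparable to a Matérn density, this curve becomes permanently flat exactly at the buffer distance. Now suppose the field is Matérn, of any smoothness, the effect has one sign, and the covariates or the cumulative hazard satisfy a mild condition. Then the curve is strictly monotone up to the buffer distance. A buffer that is too small therefore always attenuates the cumulative effect, and equality at one pair of radii rules out an effect at every distance beyond the smaller radius. For a known Matérn exposure distribution and an effect of one sign, we also obtain an exact test with one degree of freedom, and an exact confidence set of root-$n$ diameter for the radius at which a calibrated cumulative effect reaches a given fraction of the total.

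*Keywords: Functional linear Cox regression model; buffer distance; cumulative effect; Matérn field; Krein string.*

## 1 Introduction

An environmental exposure is usually measured within some distance of a person's home, and that distance is rarely known in advance. Baek et al. (2016) addressed this by giving each concentric ring its own coefficient. Lee et al. (2024) developed the approach for survival outcomes. They treat the ring average as a functional covariate in a Cox model, estimate the buffer distance as the end of the support of the coefficient function, and report its integral over the selected buffer, the cumulative effect.

In practice, a simpler device is popular: repeat the analysis at several radii and see where the estimate levels off. Park (2026) describes this practice in studies of spillovers. There is an evident objection to it. The cumulative effect is one number, and enlarging the buffer both adds outer rings and changes the coefficients of the inner rings, which had been acting as proxies for them. These changes might cancel. Even if they do not, agreement at two radii appears to say nothing about distances beyond both.

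Existing methods accordingly use more information. Hall and Hooker (2016) identify a truncation point from the whole coefficient function, and they and Guan et al. (2020) estimate it by penalization. Lundborg et al. (2022) obtain one-sided confidence intervals by testing conditional independence between the outcome and the covariate beyond each candidate point. Park (2026) estimates the radius of a parametric exposure map from design-based moment conditions. To our knowledge, it has not been shown that a nonparametric coefficient function has its endpoint determined by the cumulative effect alone. For general functional covariates this is false.

In this paper, we show that it is true for ring averages of a stationary Gaussian field with a Matérn-like spectrum. For Matérn fields and effects of one sign, under a condition on the covariates or the hazard, two values of the cumulative effect decide whether the smaller radius contains the buffer. The main step is a positivity theorem: in the best linear prediction of an outer ring from the rings in a disc, the weights have a sum that lies between zero and one and increases with the disc. The weights themselves can have both signs. The associated boundary value problem has order greater than two, and for such problems there is no general maximum principle (Abatangelo et al., 2018).

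The proofs draw on several earlier ideas. Prediction from ring averages goes back at least to Popov and Yadrenko (1969). Our Lemmas 1 and 2 are radial versions of Krein's representation by strings (Dym and McKean, 1976, Chapters 5–6), for which we give direct proofs. Lemma 3 adapts to this setting the argument for nonnegative expansions of orthogonal polynomials developed by Wilson (1970), Trench (1975) and Micchelli (1978), with the positivity of Karlin and McGregor (1957). Proportionality of misspecified coefficients under Gaussian designs is familiar from Li and Duan (1989), and attenuation in the Cox model from Struthers and Kalbfleisch (1986).

Section 2 gives a motivating example. Section 3 presents the model, the main theorems and the inference procedures. Section 4 contains a closed-form example and counterexamples, and Section 5 discusses limitations. All proofs are in the Supplementary Materials at the end.

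## 2 Motivating Example

Lee et al. (2024) studied greenness and depression in the Nurses' Health Study, using nine radii from 90m to 2100m. Their functional model selected a buffer of 510m, with a cumulative hazard ratio of 0.946 per 0.1 unit of the vegetation index. Suppose that a functional model truncated at 750m had the same cumulative effect, and ignore sampling error. Would this say anything about greenness at 2000m?

For an arbitrary functional covariate it would not. Let the covariate be a Brownian motion with a random Gaussian starting value. Its best predictor beyond $r$, given its path up to $r$, is its value at $r$. Truncating a linear model thus moves all omitted coefficients to the point $r$ and preserves their sum. The cumulative effect is the same at every radius, whatever the true buffer distance. A positive answer must use the fact that the covariate consists of ring averages of a map.

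## 3 Methods

### 3.1 Functional linear Cox regression model

Let $\tilde T$ be the event time and $C$ the censoring time, and put $T=\min(\tilde T,C)$ and $\Delta=I(\tilde T\le C)$. Let $X(s)$ be the average exposure on the circle of radius $s$ around the residence, and let $Z$ be a vector of covariates. The hazard is

$$
\lambda(t)=\lambda_0(t)\exp\Big\{\int_0^1X(s)\beta(s)\,ds+\theta^TZ\Big\},\qquad \beta\in L^2[0,1]. \tag{1}
$$

We write $\Lambda$ and $\Lambda_0$ for the cumulative hazards. The buffer distance $\delta$ is the smallest $r\ge0$ such that $\beta=0$ almost everywhere on $[r,1]$.

We decompose the exposure as

$$
X(s)=x_0(s)+x_1(s)^TZ+X^\circ(s),
$$

where $x_0$ and $x_1$ are bounded functions and $X^\circ(s)$ is the ring average of a centered field $G$ on $\mathbb R^2$. Put $\eta=\int_0^1X^\circ(s)\beta(s)\,ds$ and $\sigma^2=\operatorname{Var}(\eta)$.

### 3.2 The cumulative effect as a function of radius

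The population log partial likelihood of a linear predictor $\zeta$ is

$$
\ell(\zeta)=E(\Delta\zeta)-\int\log E\{I(T\ge v)e^{\zeta}\}\,dF_1(v),\qquad F_1(v)=P(T\le v,\Delta=1).
$$

The model truncated at $r\in(0,1]$ uses predictors $\int_0^rX(s)b(s)\,ds+\vartheta^TZ$ with $b\in L^2[0,r]$. Its *cumulative effect* is

$$
\Psi(r)=\lim_{k\to\infty}\int_0^rb_k(s)\,ds,
$$

where $(b_k,\vartheta_k)$ is any sequence along which $\ell$ tends to its supremum. We use a sequence because the optimal weights need not form a function. Theorem 1 shows that the limit exists and is unique.

Let $M(r)$ be the unique element of the closed linear span of $\{X^\circ(s):s\le r\}$ that has covariance one with each of these ring averages. Define

$$
V(r)=\operatorname{Var}M(r),\qquad \phi_r(s)=\operatorname{Cov}\{M(r),X^\circ(s)\},\qquad \Theta(r)=\int_0^1\beta(s)\phi_r(s)\,ds .
$$

Then $\phi_r(s)$ is the sum of the weights in the best linear predictor of $X^\circ(s)$ from the rings within $r$. We call $\Theta(r)$ the *calibrated cumulative effect*, since it results from replacing each outer ring in (1) by this predictor. For a linear outcome model, it is the cumulative effect of the truncated least squares fit.

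### 3.3 Assumptions and main results

We use the following assumptions.

**(A1)** $G$ is stationary, Gaussian and independent of $(Z,C)$. Given $(G,Z)$, the time $\tilde T$ has hazard (1) and is independent of $C$.

**(A2)** For some $\tau$, we have $C\le\tau$, $P(C=\tau\mid Z)>0$ almost surely, and $0<\Lambda_0(\tau)<\infty$. If covariates are present, $Z$ has nonsingular covariance and an everywhere finite moment generating function.

**(A3)** $G$ has a spectral density whose rotational average satisfies $f(\omega)\asymp(1+|\omega|^2)^{-a}$ for some $a>1$.

**(A4)** More specifically, $f$ is proportional to a finite product $\prod_j(\kappa_j^2+|\omega|^2)^{-a_j}$, with $\kappa_j,a_j>0$ and $a=\sum_ja_j>1$.

**(A5)** At least one of the following holds:

- there are no covariates;
- $Z$ has a log-concave density and is independent of $C$;
- $E\{\Lambda(\tau)\mid Z\}\le e^{-2\sigma^2}$ almost surely.

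A Matérn field of any smoothness $\nu>0$ satisfies (A4), with one factor and $a=\nu+1$. The last option in (A5) is meant for uncommon outcomes, and allows discrete covariates and covariate-dependent censoring.

**Theorem 1 (Plateau).** *Under (A1)–(A3), the following hold.*

*(i) $\Psi(r)$ is well defined, and $\Psi(r)=c(r)\Theta(r)$ with $c(r)>0$. For $r\ge\delta$, both $\Psi(r)$ and $\Theta(r)$ equal $\int_0^1\beta$.*

*(ii) $V$ is continuous and strictly increasing. There is a continuous function $u$ on $(0,1]$ such that*

$$
\Theta(1)-\Theta(r)=\int_r^1u\,dV,\qquad \operatorname{Var}\{\eta\mid X^\circ(s),\,s\le r\}=\int_r^1u^2\,dV. \tag{2}
$$

*(iii) For $0<r<1$, the function $\Psi$ is constant on $[r,1]$ if and only if $\delta\le r$. The same holds for $\Theta$.*

By (2), all the variation in risk missed by a truncated model is recorded in the later movement of $\Theta$. No sign or smoothness condition on $\beta$ is needed. The next theorem reduces the whole curve to two points.

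**Theorem 2 (Two radii).** *Assume (A1), (A2), (A4) and $\beta\ge0$.*

*(i) For every $0<r<\delta$, we have $u(r)>0$ and*

$$
\int_0^r\beta(s)\,ds<\Theta(r)<\int_0^1\beta(s)\,ds .
$$

*(ii) If (A5) also holds, then $\Psi$ is positive and strictly increasing on $(0,\delta]$, and constant thereafter. In particular, for any $0<r_1<r_2\le1$,*

$$
\Psi(r_1)=\Psi(r_2)\quad\Longleftrightarrow\quad\delta\le r_1 .
$$

*For $\beta\le0$, the same statements hold with signs reversed.*

Under these assumptions, the answer to the question in Section 2 is yes. Also, a buffer that is too small can neither inflate the cumulative effect nor reverse its sign. The coefficient function may vanish on intermediate annuli, or even on all of $[0,r_2]$, without creating a false plateau.

### 3.4 Exact inference

Suppose that $f$, $x_0$ and $x_1$ are known, so that $M_i(r)$ can be computed for each of $n$ independent individuals. This is an assumption of the model-X type (Candès et al., 2018). It is most plausible when the exposure map is available at many more locations than there are participants. Put

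$$
N=\sum_{i=1}^n\Delta_i,\qquad \bar M(r)=\frac1N\sum_{i=1}^n\Delta_iM_i(r),\qquad
S_n=\frac{\sqrt N\,\{\bar M(r_2)-\bar M(r_1)\}}{\{V(r_2)-V(r_1)\}^{1/2}} .
$$

The statistic $S_n$ uses no ring beyond $r_2$.

An informative upper confidence bound for $\delta$ cannot exist, for the reason underlying the one-sided problems of Donoho (1988). Adding a small constant to $\beta$ gives $\delta=1$ while changing the law of the sample arbitrarily little. Theorem 2 supplies a target that does admit two-sided inference.

For nonzero $\beta$ of one sign and $\Theta(0+)/\Theta(1)<q<1$, define the *adequate radius* $r_q\in(0,\delta)$ as the unique solution of $\Theta(r_q)=q\Theta(1)$. It increases to $\delta$ as $q\uparrow1$. Following Fieller (1954), let

$$
\mathcal C_n=\Big\{r\in(0,1]:N\{\bar M(r)-q\bar M(1)\}^2\le z_{\alpha/2}^2\big[(1-q)^2V(r)+q^2\{V(1)-V(r)\}\big]\Big\},
$$

where $z_{\alpha/2}$ is the upper $\alpha/2$ quantile of the standard normal distribution.

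**Theorem 3 (Exact test and confidence set).** *Assume (A1), (A2) and (A4), with $f,x_0,x_1$ known and $\beta$ of one sign. Fix $0<r_1<r_2\le1$ and condition on $N\ge1$.*

*(i) If $\delta\le r_1$, then $S_n$ is exactly standard normal. If $\delta>r_1$, then $|S_n|/\sqrt n$ converges in probability to a positive constant.*

*(ii) For $\beta\ne0$ and $q$ as above, $P(r_q\in\mathcal C_n)=1-\alpha$ for every $n$, and $\sup_{r\in\mathcal C_n}|r-r_q|=O_p(n^{-1/2})$.*

Neither procedure requires an estimate of $\beta$ or a smoothing parameter.

## 4 Examples

**A closed form.** Take the Matérn field with $\nu=1$ and unit variance, so that $f=\pi^{-1}\kappa^2(\kappa^2+|\omega|^2)^{-2}$. As a function on the plane, $\phi_r$ is continuously differentiable, equals one on the disc, and is a decaying solution of $(\kappa^2-\nabla^2)^2\phi_r=0$ outside it. Write $y=\kappa r$ and $Q=K_1(y)^2-K_0(y)^2$, where $K_0$ and $K_1$ are modified Bessel functions. For $s\ge r$,

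$$
\phi_r(s)=\frac{\kappa sK_1(\kappa s)K_1(y)-yK_0(y)K_0(\kappa s)}{yQ}.
$$

Applying $(\kappa^2-\nabla^2)^2/(4\pi\kappa^2)$ to $\phi_r$ gives the weights of $M(r)$:

$$
M(r)=\frac{y^2}{4}\bar X^\circ(r)+\frac{K_1(y)^2}{Q}X^\circ(r)+\Big\{\frac{K_0(y)K_1(y)}{Q}-\frac y2\Big\}\frac{X^{\circ\prime}(r)}{\kappa},
\qquad V(r)=\frac{y^2}{4}+\frac{K_1(y)^2}{Q}.
$$

Here $\bar X^\circ(r)$ is the usual mean over the disc, and the derivative is taken in mean square. When $\kappa r=1$, the calibrated effect recovers about 65% of an effect located at $2r$, and 31% of one located at $3r$.

**The sign condition cannot be dropped.** The two linear constraints $\Theta(r_1)=\Theta(r_2)=0$ have nonzero solutions $\beta$ supported in $(r_2,1]$ whenever $r_2<1$. For these, $\Psi(r_1)=\Psi(r_2)=0$ although $\delta>r_2$.

**Assumption (A3) cannot replace (A4).** Let $1<a\le2$, and add to a Matérn density a large bounded bump near a circle of frequencies. Then (A3) holds, and the covariance can be made negative on an interval of distances in $(0,1)$. Let $\beta\ge0$ be nonzero and supported on that interval. By the remark after Lemma 2,

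$$
u(0+)=\Theta(0+)\operatorname{Var}G(0)=\operatorname{Cov}\{\eta,G(0)\}<0 .
$$

So $\Psi$ has the wrong sign at small radii. Moreover, $\Theta$ first decreases and later becomes positive, and hence takes the same value at two radii below $\delta$.

**The disc mean behaves differently.** Regressing $\eta$ on $\bar X^\circ(r)$ alone gives the coefficient

$$
\int_0^1\beta(s)\,\frac{\operatorname{Cov}\{X^\circ(s),\bar X^\circ(r)\}}{\operatorname{Var}\bar X^\circ(r)}\,ds .
$$

For a Matérn field, the ratio is strictly decreasing in $s$ and averages to one over the disc. The coefficient therefore exceeds $\int\beta$ when a nonzero $\beta\ge0$ is concentrated near the residence. Our results concern the functional model and do not justify a plateau rule for disc means.

## 5 Discussion

Under the assumptions of Theorem 2, the informal rule of enlarging the buffer until the effect stops changing is exactly correct for the cumulative effect of the functional Cox model. The proof shows that $r\mapsto\phi_r(s)$ is a distribution function on $[0,s]$. Truncation thus acts as if an effect at distance $s$ had been spread over smaller distances, with nonnegative weights.

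Several limitations remain. Theorems 1 and 2 concern population values, and a nonsignificant difference between two estimates does not establish a plateau. We assume that rings are observed at all radii within the buffer; with only a few radii, interpolation error would have to be assessed. Gaussianity is needed for $\Psi$ and for exact inference, although the monotonicity of $\Theta$ depends only on the covariance. Theorem 3 assumes independent individuals and a known exposure distribution. Finally, we do not know whether (A5) can be removed from Theorem 2(ii).

## Supplementary Materials

### S1 Preliminaries

Let $H^p$ be the Sobolev space of real rotation-invariant distributions on $\mathbb R^2$, with squared norm $\int\hat\mu^2(1+|\omega|^2)^p\,d\omega$. Let $H^p_r$ consist of those supported in the closed disc $D_r$. The mass $m(\mu)=\hat\mu(0)$ is continuous on $H^p_r$. Put $L=-\nabla^2$, which multiplies Fourier transforms by $|\omega|^2$.

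Until (A4) is invoked, $f$ is any radial function comparable to $(1+|\omega|^2)^{-a}$, and we allow all $a\ge0$. Define

$$
(\mu,w)=\int\hat\mu\,\hat w\,f\,d\omega,\qquad \|\mu\|^2=(\mu,\mu),\qquad \mathcal E(g,h)=(Lg,h),\qquad \mathcal E(g)=\mathcal E(g,g).
$$

This makes $H^{-a}$ a Hilbert space and pairs $H^{1-a}$ with $H^{-1-a}$. On $H^{-a}$, the operator $L$ is nonnegative and self-adjoint, with form domain $H^{1-a}$. Constants in $\lesssim$ may depend on $f$ and on a fixed range of radii $[\epsilon,R]\subset(0,\infty)$. We use three elementary facts.

**(F1)** Define the dilation $g^t$ by $\widehat{g^t}(\omega)=\hat g(t\omega)$. It maps $H_r^p$ onto $H^p_{tr}$, and $g^t\to g$ as $t\to1$. Dilating and mollifying shows that smooth functions with compact support in the open disc are dense in $H_r^p$. Hence orthogonal projections onto these spaces are strongly continuous in $r>0$. Also, $\bigcup_rH^p_r$ is dense in $H^p$.

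**(F2)** For $g\in H_R^{1-a}$ and $1/2\le t\le1$,

$$
\|g-g^t\|\lesssim(1-t)\|g\|_{H^{1-a}}.
$$

To see this, integrate $\partial_t\hat g(t\omega)=\omega\cdot(\nabla\hat g)(t\omega)$. Multiplication by a coordinate is bounded in every Sobolev norm on distributions supported in $D_R$.

**(F3)** $L$ is a bijection from $H_r^{p+2}$ onto $\{\mu\in H_r^p:m(\mu)=0\}$. Indeed, the logarithmic potential of such a $\mu$ is radial and harmonic outside $D_r$, and tends to zero at infinity. It therefore vanishes outside $D_r$. Its transform is locally bounded and equals $\hat\mu/|\omega|^2$, so it lies in $H^{p+2}$.

The inverse in (F3) is bounded by the open mapping theorem. Since $\mathcal E(g)\gtrsim\|Lg\|^2_{H^{-1-a}}$, it follows that $\mathcal E^{1/2}$ is an equivalent norm on $H_R^{1-a}$.

Now let $\epsilon\le s<s'\le\min(2s,R)$, let $w\in H^{-a}$ be orthogonal to $H_s^{-a}$, and let $z\in H^{1-a}_{s'}$. Since $z^{s/s'}\in H_s^{-a}$, (F2) gives

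$$
|(w,z)|=|(w,z-z^{s/s'})|\lesssim(s'-s)\,\|w\|\,\mathcal E(z)^{1/2}. \tag{3}
$$

Some elements of $H^{-a}$ may be supported at the origin. Their transforms are polynomials in $|\omega|^2$ of degree $j$, where $2j<a-1$. For each such integer $j\ge0$, introduce an index $o_j$, and let $H^p_{o_j}$ consist of the elements of $H^p$ with polynomial transform of degree at most $j$. Let $\mathcal I$ be the ordered set formed by $o_0<o_1<\cdots$, followed by $(0,\infty)$.

For $i\in\mathcal I$, let $P_i$ be the projection onto $H_i^{-a}$. Define $k_i\in H_i^{-a}$ by

$$
(k_i,\mu)=m(\mu)\quad\text{for all }\mu\in H_i^{-a},\qquad\text{and put}\quad V(i)=\|k_i\|^2=m(k_i).
$$

Then $P_ik_j=k_{\min(i,j)}$. Thus $V$ is the distribution function of a measure $dV$ on $\mathcal I$, which by (F1) has no atoms in $(0,\infty)$.

Let $p_j$ be the elements whose transforms are the orthonormal polynomials in $|\omega|^2$. Zeros of orthogonal polynomials lie in the interior of the supporting interval, so $m(p_j)\ne0$. We have $k_{o_j}=\sum_{l\le j}m(p_l)p_l$.

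### S2 Expansion along the radius

**Lemma 1.** *There is a unitary map $U:H^{-a}\to L^2(dV)$ with $Uk_i=1_{\{\cdot\le i\}}$. It satisfies*

$$
UP_i\mu=1_{\{\cdot\le i\}}U\mu,\qquad m(P_i\mu)=\int_{\{\cdot\le i\}}U\mu\,dV .
$$

*Moreover, $V$ is strictly increasing.*

*Proof.* Since $(k_i,k_j)=V(\min(i,j))$, the map is an isometry on the closed span of the $k_i$. We show that this span is all of $H^{-a}$.

Suppose $\mu$ is orthogonal to every $k_i$. Then $m(P_s\mu)=0$ for all $s$. Take a partition $\epsilon=s_0<\dots<s_n=R$ of mesh $d\le\epsilon$, and put $\mu_l=(P_{s_l}-P_{s_{l-1}})\mu$. By (F3), $\mu_l=Lz_l$ with $z_l\in H_{s_l}^{2-a}$.

For $l<l'$ we have $\mathcal E(z_l,z_{l'})=(z_l,\mu_{l'})=0$. Applying (3) to $\mathcal E(z_l)=(\mu_l,z_l)$ gives $\mathcal E(z_l)\lesssim d^2\|\mu_l\|^2$. Hence

$$
\mathcal E\{L^{-1}(P_R-P_\epsilon)\mu\}=\sum_l\mathcal E(z_l)\lesssim d^2\|\mu\|^2 .
$$

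Letting $d\to0$ gives $P_R\mu=P_\epsilon\mu$. As $\epsilon$ and $R$ are arbitrary, $\mu$ is supported at the origin. It is also orthogonal to every $p_j$, so $\mu=0$.

The formula for $UP_i$ holds on each $k_j$, and hence everywhere. The formula for the mass follows from $m(P_i\mu)=(k_i,\mu)$. Finally, the spaces $H_i^{-a}$ are distinct, so $V$ is strictly increasing. ∎

**Lemma 2.** *(i) For each $i\in\mathcal I$ there is $\xi_i\in H_i^{-1-a}$ of mass one with the following property. For every $g\in H^{1-a}$, the function $u_g(i)=(g,\xi_i)$ is a version of $Ug$ that is continuous on $(0,\infty)$.*

*(ii) If $U\mu\ge0$, then $Ue^{-tL}\mu\ge0$ for all $t>0$.*

*Proof.* (i) For the discrete indices take $\xi_{o_j}=p_j/m(p_j)$. The claim at these indices follows from the formula for $k_{o_j}$.

For $r\ge\epsilon$, fix $\varphi\in H_\epsilon^{-a}$ of mass one. Define $h_r\in H_r^{1-a}$ by $\mathcal E(h_r,g)=(\varphi,g)$ for all $g\in H_r^{1-a}$, and put $\xi_r=\varphi-Lh_r$. Then $\xi_r$ has mass one and

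$$
(\xi_r,g)=0\quad\text{for all }g\in H_r^{1-a}. \tag{4}
$$

These properties determine $\xi_r$ within $H_r^{-1-a}$: by (F3), the difference of two solutions is $Lz$ with $\mathcal E(z)=0$. So $\xi_r$ does not depend on $\varphi$ or $\epsilon$. Since $h_r$ is the $\mathcal E$-projection of $h_R$ onto $H_r^{1-a}$, (F1) shows that $r\mapsto\xi_r$ is continuous in $H^{-1-a}$.

For $s<s'$ as in (3), put $w=k_{s'}-k_s$ and $v=V(s')-V(s)=m(w)=\|w\|^2$. By (F3), $w-v\xi_{s'}=Lz$ with $z\in H_{s'}^{1-a}$. By (4), $\mathcal E(z)=(w,z)$. Then (3) gives $\mathcal E(z)^{1/2}\lesssim(s'-s)v^{1/2}$, and so

$$
\Big|\int_s^{s'}Ug\,dV-v\,u_g(s')\Big|=|\mathcal E(z,g)|\lesssim(s'-s)\,v^{1/2}\,\mathcal E(g)^{1/2}.
$$

Sum this over a partition of any subinterval of $[\epsilon,R]$, and let the mesh tend to zero. The total error vanishes because $V$ is uniformly continuous. Thus $Ug$ and $u_g$ have the same integral over every such interval.

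(ii) We use the first Beurling–Deny criterion (Reed and Simon, 1978, Theorem XIII.50). It states that a nonnegative self-adjoint operator on real $L^2$ generates a positivity preserving semigroup if taking absolute values preserves its form domain and does not increase its form. By density and lower semicontinuity, it suffices to check this for $g\in H_R^{1-a}$, with $R$ arbitrary.

For $i<j\le R$, put $z_{ij}=L^{-1}(\xi_i-\xi_j)\in H_R^{1-a}$. For $h\in H^{1-a}_R$ we have

$$
u_h(i)-u_h(j)=\mathcal E(h,z_{ij}),\qquad u_h=0\ \text{on }[R,\infty). \tag{5}
$$

If $l\ge j$, then $(z_{ij},\xi_l)=0$. When $l$ is a radius, this is (4). When $l=o_n$, it holds because $\hat z_{ij}$ is a polynomial of degree less than $n$. Hence $z_{ij}$ and $z_{ll'}$ are $\mathcal E$-orthogonal whenever $j\le l<l'$.

Take $i_0<\dots<i_n=R$ and real numbers $c_l$, and write $z_l=z_{i_{l-1}i_l}$. For suitable signs,

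$$
\Big|\sum_lc_l\big\{|u_g(i_{l-1})|-|u_g(i_l)|\big\}\Big|
\le\mathcal E\Big(g,\sum_l\pm c_lz_l\Big)
\le\mathcal E(g)^{1/2}\,\mathcal E\Big(\sum_lc_lz_l\Big)^{1/2}.
$$

The last step uses orthogonality to remove the signs. So $z_{iR}\mapsto|u_g(i)|$ defines a linear functional of norm at most $\mathcal E(g)^{1/2}$. The Riesz theorem and (5) give $g'\in H_R^{1-a}$ with $u_{g'}=|u_g|$ and $\mathcal E(g')\le\mathcal E(g)$. This is the required criterion. ∎

*Remark.* If $1<a\le2$, we may take $\varphi$ to be the point mass at the origin. No nonzero element of $H^{1-a}$ is supported there, so $h_r\to0$ and $\xi_r\to\varphi$ as $r\downarrow0$. Also $k_r\to\varphi/\|\varphi\|^2$. These limits give the formulas for $u(0+)$ and $\Theta(0+)$ used in Section 4.

### S3 Positivity

Let $\kappa>0$, $0<\gamma<1$ and $\gamma\le a$. Put $\tilde f=(\kappa^2+|\omega|^2)^\gamma f$, and mark objects constructed from $\tilde f$ with a tilde. In particular, $\tilde a=a-\gamma$, $\tilde{\mathcal I}\subset\mathcal I$ and $H_i^{-\tilde a}=H_i^{-a}\cap H^{-\tilde a}$. For $y\ge0$,

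$$
(\kappa^2+y)^\gamma=\kappa^{2\gamma}+\int_0^\infty(1-e^{-ty})\,\varpi(t)\,dt,\qquad
\varpi(t)=\frac{\gamma e^{-\kappa^2t}}{\Gamma(1-\gamma)\,t^{1+\gamma}}>0. \tag{6}
$$

**Lemma 3.** *If $\mu\in H^{-\tilde a}$ and $\tilde U\mu\ge0$, then $U\mu\ge0$.*

*Proof.* For $w\in H^{-\tilde a}$, define $w^\pm=U^{-1}\{(Uw)^\pm\}$. By (6),

$$
\|w\|_\sim^2=\kappa^{2\gamma}\|w\|^2+\int_0^\infty\{\|w\|^2-(e^{-tL}w,w)\}\,\varpi(t)\,dt .
$$

The expression in braces is the sum of the corresponding expressions for $w^+$ and $w^-$, plus $2(e^{-tL}w^+,w^-)$. All three terms are nonnegative, the last by Lemma 2(ii). Therefore $w^\pm\in H^{-\tilde a}$ and $(w^+,w^-)_\sim\le0$. It follows that

$$
\|w^-\|_\sim^2\le-(w,w^-)_\sim. \tag{7}
$$

First take $w=\tilde k_i$. Then $w^-\in H_i^{-\tilde a}$, so $(w,w^-)_\sim=m(w^-)=\int(Uw)^-\,dV\ge0$. By (7), $w^-=0$.

Next take $w=\tilde k_j-\tilde k_i$ with $i<j$. Beyond $i$ we have $Uw=U\tilde k_j\ge0$, so again $w^-\in H_i^{-\tilde a}$. Now $(w,w^-)_\sim=0$, and (7) gives $w^-=0$.

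By Lemma 1, nonnegative combinations of these two kinds of elements are dense in $\{\mu:\tilde U\mu\ge0\}$. The inclusion $H^{-\tilde a}\subset H^{-a}$ is continuous, which completes the proof. ∎

**Lemma 4.** *Assume (A4). Let $\mu\ge0$ be a compactly supported radial function in $L^2(\mathbb R^2)$. Then $U\mu\ge0$. If $r>0$ and $\mu$ is not supported in $D_r$, then $u_\mu(r)>0$.*

*Proof.* For constant $f$, the element $k_r$ is a fixed positive multiple of $1_{D_r}$. In that case $U\mu(r)$ is a positive multiple of the value of $\mu$ at radius $r$. Under (A4), $f$ is obtained from a constant by finitely many divisions by factors of the form (6). Applying Lemma 3 at each step gives $U\mu\ge0$.

For strict positivity, choose the exponent in the last step so that $\tilde a\ge1$. Then $\mu\in H^{1-\tilde a}$, so $\tilde U\mu$ is continuous on $(0,\infty)$. It is nonnegative, and by Lemma 1 it is not identically zero beyond $r$. Hence $\tilde U\mu\ge c_01_{(s,s']}$ for some $c_0>0$ and $r<s<s'$.

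Put $w=\tilde k_{s'}-\tilde k_s$. By Lemma 3, $0\le c_0Uw\le U\mu$. Define $F(t)=(e^{-tL}w,\xi_r)$ for $t>0$. By both parts of Lemma 2,

$$
0\le c_0F(t)\le(e^{-tL}\mu,\xi_r).
$$

The right side is bounded and tends to $u_\mu(r)$ as $t\downarrow0$. Also, $F$ is a constant multiple of the Laplace transform of $\hat w\hat\xi_rf$ in the variable $|\omega|^2$. Both $\hat w$ and $\hat\xi_r$ are nonzero analytic functions, so $F$ is analytic and not identically zero.

Let $\psi\in L^2(\mathbb R^2)$ have transform $\hat w\tilde f$. It vanishes on $D_s$, because $w$ is orthogonal to $H_s^{-\tilde a}$ for the tilde inner product. Thus $e^{-\varepsilon L}\psi$ and all its derivatives tend to zero uniformly near $D_r$ as $\varepsilon\downarrow0$. Since $\xi_r$ is supported in $D_r$, (6) gives

$$
\kappa^{2\gamma}F(\varepsilon)+\int_0^\infty\{F(\varepsilon)-F(\varepsilon+t)\}\,\varpi(t)\,dt=(e^{-\varepsilon L}w,\xi_r)_\sim\longrightarrow0. \tag{8}
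$$

Suppose $u_\mu(r)=0$, so that $F(0+)=0$. Then there are $t_0>0$ and $\varepsilon_k\to0$ such that $F(\varepsilon_k)\le F(t)$ for all $t\in[\varepsilon_k,2t_0]$. Indeed, if zeros of $F$ accumulate at zero, take those zeros. Otherwise choose $t_0$ with $F>0$ on $(0,2t_0]$, and let $\varepsilon_k$ minimize $F$ on $[1/k,2t_0]$.

Along this sequence, the integrand in (8) is eventually nonpositive for $t\le t_0$. By dominated convergence on $(t_0,\infty)$, the left side of (8) has upper limit at most $-\int_{t_0}^\infty F\varpi\,dt<0$. This is a contradiction. ∎

**Lemma 5.** *Under (A4), $V(r')-V(r)\gtrsim r'-r$ for $\epsilon\le r<r'\le R$.*

*Proof.* By additivity, we may assume that $d=r'-r$ is small. In the notation of Lemma 2, $z_{rr'}=h_{r'}-h_r$, and

$$
\mathcal E(z_{rr'})=\mathcal E(h_{r'})-\mathcal E(h_r),\qquad
\mathcal E(h_r)=\max_{g\in H_r^{1-a}}\{2(\varphi,g)-\mathcal E(g)\}.
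$$

Insert $g=(h_{r'})^t$ with $t=r/r'$. By (F2), $(\varphi,g)=(\varphi,h_{r'})+O(d)$. Under (A4), $f(\omega/t)/f(\omega)\in[t^{2a},1]$, so a change of variables gives $\mathcal E(g)=\mathcal E(h_{r'})+O(d)$. Hence $\mathcal E(z_{rr'})\lesssim d$. By orthogonality, $\mathcal E(z_{sr'})\lesssim d$ for all $s\in[r,r')$.

Now fix a nonzero $\chi\in C_c^\infty(0,1)$ and an integer $l\ge a$. Take instead

$$
g=d^{2l}L^l\big[\chi\{(|x|-r)/d\}\big].
$$

Direct differentiation gives $\int g^2\,dx\asymp d$, and $\|g\|_{H^p}\lesssim d^{1/2-p}$ for $p=\pm2l$. Hölder's inequality extends the latter bound to all $|p|\le2l$. The supports of $g$ and $P_rg$ are disjoint, so

$$
d\lesssim\int g^2\,dx\lesssim\|g-P_rg\|\,\|g\|_{H^a}.
$$

Thus $\|g-P_rg\|^2\gtrsim d^{2a+1}$. On the other hand, (5) gives $u_g(s)^2\le\mathcal E(g)\mathcal E(z_{sr'})\lesssim d^{2a}$ for $s\in[r,r')$. Therefore

$$
d^{2a+1}\lesssim\|g-P_rg\|^2=\int_r^{r'}u_g^2\,dV\lesssim d^{2a}\{V(r')-V(r)\}.\qquad∎
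$$

### S4 The truncated Cox model

From now on $a>1$, and the covariance of $G$ is the Fourier transform of its spectral density. The map $\mu\mapsto G(\mu)=\int G\,d\mu$ extends to an isometry from $H^{-a}$ to Gaussian random variables.

For $b\in L^2[0,1]$, let $\mu_b$ be the mixture of uniform distributions on circles with weights $b(s)\,ds$. Then $G(\mu_b)=\int X^\circ b$ and $m(\mu_b)=\int b$. By (F1), $\{\mu_b:b\in L^2[0,r]\}$ is dense in $H^{-a}_r$. Consequently $M(r)=G(k_r)$, the two definitions of $V$ agree, and

$$
\Theta(r)=(\mu_\beta,k_r)=m(P_r\mu_\beta).
$$

If $\beta=0$, the argument below gives $\Psi=\Theta=0$. Otherwise put $\rho(r)=\|P_r\mu_\beta\|^2/\sigma^2\in[0,1]$.

**Lemma 6.** *Under (A1)–(A3), $\Psi(r)$ is well defined and vanishes when $\rho(r)=0$. Otherwise $\Psi(r)=\bar c\{\rho(r)\}\Theta(r)$, where $\bar c$ is positive and continuously differentiable on $(0,1]$, with $\bar c(1)=1$. Under (A5), $\bar c$ is nondecreasing.*

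*Proof.* Put $\pi_1=P(\Delta=1)>0$ and $\ell_0(t,\vartheta)=\ell(t\eta+\vartheta^TZ)$. By (A2), $\ell_0$ is smooth and strictly concave. The usual score identity shows that it is maximized at $(1,\theta_*)$, where $\theta_*=\theta+\int x_1\beta$. It therefore tends to $-\infty$ at infinity. Its profile $\ell_*(t)=\max_\vartheta\ell_0(t,\vartheta)$ is smooth, with $\ell_*''<0$ and $\ell_*'(1)=0$.

Constants do not affect $\ell$, and the term involving $x_1$ can be absorbed into $\vartheta$. So it suffices to maximize over predictors $G(\mu)+\vartheta^TZ$ with $\mu\in H_r^{-a}$. Write $\mu=cP_r\mu_\beta+\mu'$, with $\mu'$ orthogonal to $P_r\mu_\beta$. Then $G(\mu)-c\rho\eta$ is centered Gaussian and independent of $(\eta,Z,T,\Delta)$. Its variance is $c^2\sigma^2\rho(1-\rho)+\|\mu'\|^2$. Hence

$$
\ell\{G(\mu)+\vartheta^TZ\}=\ell_0(c\rho,\vartheta)-\frac{\pi_1}{2}\big\{c^2\sigma^2\rho(1-\rho)+\|\mu'\|^2\big\}.
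$$

Along every maximizing sequence, $\mu'\to0$. If $\rho=0$, this means $\mu\to0$. If $\rho>0$, then $c\rho$ converges to the unique solution $t=t(\rho)\in(0,1]$ of

$$
\ell_*'(t)=\pi_1\sigma^2t(1-\rho)/\rho .
$$

By the implicit function theorem, $t(\rho)$ is smooth and increasing, and $t(1)=1$. Continuity of the mass gives the first assertions, with

$$
\bar c(\rho)=\frac{t(\rho)}{\rho}=t(\rho)+\frac{\ell_*'\{t(\rho)\}}{\pi_1\sigma^2}.
$$

For monotonicity, it remains to show that $-\ell_*''(t)\le\pi_1\sigma^2$ on $(0,1]$. Let $E_v$ denote expectation under the law tilted by $I(T\ge v)\exp(t\eta+\vartheta^TZ)$, at the profiling value of $\vartheta$. Since

$$
-\ell_*''\le-\partial_t^2\ell_0=\int\operatorname{Var}_v(\eta)\,dF_1(v),
$$

it suffices to prove $\operatorname{Var}_v(\eta)\le\sigma^2$.

Write $\Lambda=\Lambda(v)=A_v(Z)e^\eta$, where $\log A_v$ is affine in $Z$. (The case $\Lambda_0(v)=0$ is immediate.) Given $Z$, the tilted density of $\eta$ is proportional to $\exp\{-y^2/(2\sigma^2)+ty-A_v(Z)e^y\}$. Integrating by parts against $1$, $\eta$ and $\Lambda$ gives

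$$
\operatorname{Var}_v(\eta)=\sigma^2\{1-\operatorname{Cov}_v(\eta,\Lambda)\},\qquad
\operatorname{Cov}_v(\eta,\Lambda)=\sigma^2\{E_v\Lambda-\operatorname{Var}_v\Lambda\}. \tag{9}
$$

Under either of the first two options in (A5), put $\psi(y)=E\exp\{\vartheta^TZ-A_v(Z)e^y\}$. Marginals of log-concave functions are log-concave (Prékopa, 1973). So $E_v(\Lambda\mid\eta=y)=-(\log\psi)'(y)$ is nondecreasing, and $\operatorname{Cov}_v(\eta,\Lambda)\ge0$.

Under the third option, consider $E_v(\Lambda^2\mid Z)/E_v(\Lambda\mid Z)$. It is the mean of $A_v(Z)e^y$ under the $N\{(t+1)\sigma^2,\sigma^2\}$ density, reweighted by a decreasing function of $y$. It is therefore at most

$$
A_v(Z)\,e^{(t+1)\sigma^2+\sigma^2/2}\le e^{2\sigma^2}E\{\Lambda(\tau)\mid Z\}\le1 .
$$

Thus $\operatorname{Var}_v\Lambda\le E_v\Lambda$. In all cases, (9) gives the required bound. ∎

### S5 Proofs of the theorems

**Proof of Theorem 1.** Part (i) follows from Lemma 6, since $P_r\mu_\beta=\mu_\beta$ for $r\ge\delta$.

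For (ii), put $u=U\mu_\beta$. On $(\epsilon,\infty)$, this agrees with the image under $U$ of $\mu_{\beta1_{(\epsilon,1]}}$, by Lemma 1. That measure has a density in $L^2(\mathbb R^2)$, and so belongs to $H^{1-a}$. By Lemma 2, $u$ is continuous on $(0,\infty)$, and it vanishes on $[\delta,\infty)\cap(0,\infty)$. The identities (2) follow from Lemma 1.

For (iii), constancy when $\delta\le r$ follows from (i). Conversely, if $\Theta$ is constant on $[r,1]$, then $u=0$ there. Hence $\mu_\beta=P_r\mu_\beta$ and $\delta\le r$.

Suppose instead that $\Psi$ is constant on $[r,1]$ and that $r<\delta$. We have $\rho(s)\to1$ as $s\uparrow\delta$. So on some interval $[r_0,\delta]$ with $r_0<\delta$,

$$
\Theta(s)=\Theta(1)/\bar c\{\rho(s)\}.
$$

The function $1/\bar c$ is Lipschitz near one. By (2), there is $c_1>0$ such that

$$
\Big|\int_s^{s'}u\,dV\Big|\le c_1\int_s^{s'}u^2\,dV\qquad(r_0\le s<s'\le\delta).
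$$

Shrinking the intervals gives $|u|\le c_1u^2$ on $[r_0,\delta]$. Thus $|u|$ takes no value in $(0,1/c_1)$ there. Since $u$ is continuous and $u(\delta)=0$, it vanishes on $[r_0,\delta]$. This implies $\delta\le r_0$, a contradiction. ∎

**Proof of Theorem 2.** Let $0<r<\delta$. Lemma 4 applied to $\mu_{\beta1_{(r/2,1]}}$ gives $u(r)>0$. By (2), $\Theta$ is strictly increasing on $(0,\delta]$, and $\Theta(r)<\int_0^1\beta$.

Applying Lemma 4 to $\mu=\mu_{\beta1_{(r,1]}}$ gives

$$
\Theta(r)-\int_0^r\beta=\int_{\{\cdot\le r\}}U\mu\,dV>0 .
$$

This proves (i). Under (A5), $\bar c\{\rho(r)\}$ is positive and nondecreasing in $r$, by Lemma 6. Its product with the positive, strictly increasing function $\Theta$ is strictly increasing on $(0,\delta]$, which proves (ii). Replacing $(X,\beta)$ by $(-X,-\beta)$ covers negative effects. ∎

**Proof of Theorem 3.** Since $(k_r,k_s)=V(\min(r,s))$, the process $M$ is a Brownian motion run with clock $V$. We use its continuous version. If $\beta=0$, it is independent of $\Delta$, and (i) is immediate.

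Let $\beta\ne0$. The process $M_i-\Theta\eta_i/\sigma^2$ is independent of $(\eta_i,Z_i,T_i,\Delta_i)$. Introduce independent auxiliary variables $\eta_i'\sim N(0,\sigma^2)$, and put

$$
M_i'=M_i-\Theta\,(\eta_i-\eta_i')/\sigma^2 .
$$

These processes are independent copies of $M$, and are independent of the event indicators. Therefore

$$
\bar M(r)=A_n\Theta(r)+N^{-1/2}W(r),\qquad A_n=\frac{\sum_i\Delta_i(\eta_i-\eta_i')}{N\sigma^2}, \tag{10}
$$

where $W=N^{-1/2}\sum_i\Delta_iM_i'$ has the law of $M$, given the indicators. Moreover, $N/n\to\pi_1$ and $A_n\to E(\eta\mid\Delta=1)/\sigma^2$. The last limit is positive because $P(\Delta=1\mid\eta)$ is strictly increasing in $\eta$.

If $\delta\le r_1$, the first term of (10) cancels in $S_n$, which is then standard normal. If $\delta>r_1$, Theorem 2(i) gives $\Theta(r_2)\ne\Theta(r_1)$. This proves (i).

The first term also cancels in $\bar M(r_q)-q\bar M(1)$. The variance of $W(r)-qW(1)$ is $(1-q)^2V(r)+q^2\{V(1)-V(r)\}$, so the coverage is exactly $1-\alpha$. Finally, (10) shows that, uniformly over $r\in\mathcal C_n$,

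$$
|A_n|\,|\Theta(r)-\Theta(r_q)|\le N^{-1/2}\Big\{z_{\alpha/2}V(1)^{1/2}+2\sup_{s\le1}|W(s)|\Big\}=O_p(n^{-1/2}).
$$

The function $u$ is continuous and nonzero at $r_q$. By Lemma 5, $|\Theta(r)-\Theta(r_q)|\gtrsim|r-r_q|$ near $r_q$. Monotonicity of $\Theta$ extends this bound to all $r\in(0,1]$, which proves (ii). ∎
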